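\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{proposition}[defin]{Proposition}
\theoremstyle{definition}\newtheorem{remark}[defin]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\An}{\mathbb A}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}\newcommand{\cJ}{\mathcal J}\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}\newcommand{\fs}{\mathfrak s}\newcommand{\fd}{\mathfrak d}
\newcommand{\eps}{\varepsilon}\newcommand{\clO}{\overline\Omega}

\begin{document}
\title[Cracks with fractional dimension in a random material]{Cracks with fractional dimension as limits of Griffith cracks in a random material}
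\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the quasistatic growth of cracks with a bounded number of connected components in a specimen made of finitely many parallel rectangles. The toughness is the exponential of a small multiple $\xi$ of a mollified Gaussian free field, and no crack path is prescribed. As the mollification is removed, the renormalized Griffith evolutions converge, along subsequences, to evolutions of a limit model in which energy is dissipated on sets of dimension $1+\xi^{4/3+o(1)}$. For all but countably many small $\xi$ this dimension is a single deterministic number, independent of the load, the specimen, and the elastic moduli. The results hold in antiplane shear and in planar linearized elasticity.
\end{abstract}
\maketitle

\noindent{\bf 2020 MSC:} Primary 74R10; Secondary 49J45, 60G60, 28A78.

\tableofcontents

\section{Introduction}

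In the variational theory of brittle fracture \cite{FM}, a crack advances when the elastic energy it releases pays for the new surface. In a plane body $\Omega$ with toughness $\kappa$, the price of a crack $K$ is $\int_K\kappa\,d\cH^1$. If $\kappa$ is continuous and positive, quasistatic evolutions exist in the collection $\cK_m$ of \emph{all} compact sets with at most $m$ connected components \cite{DMT,Ch,Gi}. Their cracks have finite length, so they are never fractal.

To describe fractal cracks, Racca and Toader \cite{RT} and Dal Maso and Morandotti \cite{DMM} replaced length by $\cH^\alpha$, with $1<\alpha<2$. In \cite{RT} the path is prescribed, and the evolution is also obtained as a limit of evolutions along prescribed one-dimensional paths. In \cite{DMM} the crack varies in a collection $\cK$, and existence is proved under four hypotheses:
\begin{enumerate}
\item $\cK$ is compact in the Hausdorff metric;
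\item the crack energy is lower semicontinuous on $\cK$;
\item the number of components is bounded;
\item an extension of a limit crack can be approximated by extensions of the converging cracks, at asymptotically no greater cost.
\end{enumerate}

Both $\alpha$ and $\cK$ are data of that model. Dal Maso and Morandotti point out that no canonical collection seems to be available, and that $\cK$ should be dictated by the material. In a homogeneous material there is indeed an obstruction. Suppose that a collection of plane continua is closed under rigid motions, subcontinua, and connected finite unions, and contains a set $K$ with $0<\cH^\alpha(K)<\infty$. By the upper density bound, $K$ has subcontinua with diameter of order $r$ and measure $O(r^\alpha)$. Chains of their copies follow any polygonal line at cost $O(r^{\alpha-1})$, so (2) fails.

In this paper we derive a model of fractal cracks from Griffith's theory, choosing neither a dimension nor a special collection of cracks. We only describe the material. Its toughness is
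\[
\kappa_\eps=a_\eps^{-1}e^{\xi h^*_\eps},
\]
where $h^*_\eps$ is a Gaussian free field mollified at scale $\eps$ and $a_\eps$ is a normalizing constant. Thus $\log\kappa_\eps$ has fluctuations of the same strength $\xi$ at every scale above $\eps$. For small $\xi>0$ we prove the following facts.
\begin{itemize}
\item[(A)] (convergence) If $\clO$ is a finite union of parallel rectangles and the body is initially unloaded, then the evolutions in $\cK_m$ with toughness $\kappa_\eps$ converge, along subsequences, to quasistatic evolutions in $\cK_m$ for a limit crack energy $\cG$ (Theorems \ref{A} and \ref{D}). This energy is length in the Liouville quantum gravity metric of \cite{DDDF,GM}.
\item[(B)] (fractional dimension) Almost surely, on every crack of finite energy the measure $\cG$ has local dimensions $1+\xi^{4/3+o(1)}$ almost everywhere (Theorem \ref{B}). In particular, all newly created cracks are fractal.
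\item[(C)] (the dimension is a material constant) Except for at most countably many $\xi$, these local dimensions equal one deterministic number $\alpha(\xi)\in(1,2)$, the same for all cracks (Theorem \ref{C}).
\end{itemize}
The number $\alpha(\xi)$ is the dimension of the dissipated energy. We do not claim that $\cG$ is a multiple of $\cH^{\alpha}$. For the Hausdorff dimension of the whole new crack we obtain only the bounds in Remark \ref{rem}.

Limits of crack evolutions with uniformly bounded toughness were studied in \cite{GiP}. Our passage to the limit follows the scheme of \cite{DMT,MRS} and uses the convergence of minimizers proved in \cite{DMM}. The probabilistic results closest to (B) and (C) concern geodesics: their roughness is proved in \cite{DZ,FG}, and their typical and extremal local behaviour is studied in \cite{BBG,BK}. A crack need not be a geodesic, since it is selected by the elastic field and by its own history. We therefore treat all curves of finite energy at once, and we estimate the measure they carry.

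The exponent $4/3$ appears in the bound of Ding and Goswami \cite{DGo}, which we use. Several ideas in the proofs come from elsewhere: near independence of concentric annuli \cite{GM2}, comparison of metrics through chains of circuits \cite{DGw2}, comparison of two values of $\xi$ along one path \cite{GP}, local entropy averages \cite{HS}, and the decomposition of a polygon into thin triangles \cite{LS}.

Section \ref{s2} contains the statements in the antiplane case. After the estimates of Section \ref{s3}, we prove (B) in Section \ref{s4}, (C) in Section \ref{s5}, and (A) in Sections \ref{s6} and \ref{s7}. Section \ref{s8} deals with planar elasticity.

\section{Preliminaries and main results in the scalar case}\label{s2}

Let $\Omega\subset\R^2$ be a bounded connected open set with Lipschitz boundary, whose closure is a finite union of closed rectangles with sides parallel to the axes. Let $\partial_D\Omega$ be the complement in $\partial\Omega$ of a closed set with finitely many components. We denote by $\cK_m$ the collection of non-empty compact subsets of $\clO$ with at most $m$ components. It is compact in the Hausdorff metric.

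We fix an initial crack $K_0\in\cK_m$ with $\cH^1(K_0)<\infty$, for instance a point or a straight notch. We also fix $w\in AC([0,T];W^{1,2}(\Omega))$ with $w(0)=0$.

\begin{defin}[Bulk energy and admissible displacements]
For $K\in\cK_m$ and $g\in W^{1,2}(\Omega)$, let $\cA(g,K)$ be the set of $u\in L^2_{\rm loc}(\Omega\setminus K)$ with $\nabla u\in L^2$ and with trace $g$ on $\partial_D\Omega\setminus K$. We extend $\nabla u$ by zero on $K$ and set $\cE(u,K):=\frac12\int_\Omega|\nabla u|^2dx$.
\end{defin}

\begin{theorem}[{\cite[Theorem 4.1]{DMM}}]\label{min}
Let $K_n\to K$ in $\cK_m$, where $K$ has zero area, and let $g_n\to g$ in $W^{1,2}(\Omega)$. If $u_n$ and $u$ minimize $\cE$ in $\cA(g_n,K_n)$ and $\cA(g,K)$, then $\nabla u_n\to\nabla u$ strongly in $L^2$.
\end{theorem}

\begin{defin}[Quasistatic evolution]\label{evol}
Given a Borel measure $\cG$, let $\cE^{\rm tot}(u,K):=\cE(u,K)+\cG(K\setminus K_0)$. A \emph{quasistatic evolution for $\cG$} is a map $t\mapsto(u(t),K(t))$, with $K(t)\in\cK_m$ and $u(t)\in\cA(w(t),K(t))$, such that for every $t\in[0,T]$:
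\begin{itemize}
\item[(a)] (irreversibility) $K_0=K(0)\subset K(s)\subset K(t)$ for $s\le t$;
\item[(b)] (global stability) $\cE^{\rm tot}(u(t),K(t))\le\cE^{\rm tot}(\hat u,\hat K)$ whenever $K(t)\subset\hat K\in\cK_m$ and $\hat u\in\cA(w(t),\hat K)$;
\item[(c)] (energy balance) $\cE^{\rm tot}(u(t),K(t))=\int_0^t\langle\nabla u(s),\nabla\dot w(s)\rangle_{L^2}\,ds$.
\end{itemize}
\end{defin}

Let $h$ be the whole-plane Gaussian free field. This is the centred Gaussian distribution whose pairing with a signed measure $\nu$ of zero mass has variance $\iint\log\frac1{|x-y|}d\nu(x)d\nu(y)$. Its mean on $\partial B(z,r)$ is denoted by $h_r(z)$, and the additive constant is fixed by $h_1(0)=0$. We write $B_r=B(0,r)$ and $\An(z;r,R)=\{r<|x-z|<R\}$.

\begin{defin}[Random toughness]
Let $\xi>0$ and let $h^*_\eps$ be the convolution of $h$ with $(\pi\eps^2)^{-1}e^{-|x|^2/\eps^2}$. Let $a_\eps$ be the median of the least value of $\int e^{\xi h^*_\eps}d\cH^1$ over left-right crossings of the unit square. We set $\kappa_\eps:=a_\eps^{-1}e^{\xi h^*_\eps}$ and $\cG_\eps:=\kappa_\eps\cH^1$. The length metric on $\R^2$ with weight $\kappa_\eps$ is denoted by $D_\eps$.
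\end{defin}

Quasistatic evolutions for $\cG_\eps$ exist. Indeed, the construction in \cite[Sections 5 and 6]{DMM} uses only properties (1)--(4) and the fact that cracks of finite energy have zero area. For a continuous weight on $\cK_m$ these properties are proved in \cite{Gi}.

Given a metric $d$ and a set $U$, we write $d^U(x,y)$ for the infimum of the $d$-lengths of paths from $x$ to $y$ in $U$. We shall use the following known facts.

\begin{proposition}\label{known}
For every small $\xi>0$ there are a number $\chi=\chi(\xi)$ and a random metric $D=D_h$ on $\R^2$, determined by $h$, with the following properties.
\begin{itemize}
\item[(M1)] $D$ is geodesic and induces the Euclidean topology, and $D_\eps\to D$ locally uniformly in probability. For every closed square $S$ with sides parallel to the axes, the laws of $D^S_\eps$ are tight in $C(S\times S)$ as $\eps\to0$.
\item[(M2)] For every open set $U$, the metric $D^U$ is determined by $h|_U$.
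\item[(M3)] Almost surely, for every continuous $f$, the metric $D_{h+f}$ is obtained by weighting $D_h$-length with $e^{\xi f}$.
\item[(M4)] Let $\phi(x)=z+rOx$, with $O$ a rotation. Then $\tilde h:=h\circ\phi-h_r(z)$ has the law of $h$, and almost surely
\[
D_h(\phi(x),\phi(y))=\fs(z,r)D_{\tilde h}(x,y),\qquad \fs(z,r):=r^\chi e^{\xi h_r(z)}.
\]
\item[(M5)] $\EE D(0,e_1)^p<\infty$ for $|p|\le\xi^{-2}$. The identity from $(\R^2,D)$ to the Euclidean plane is locally H\"older continuous with every exponent less than $1/(\chi+2\xi)$.
\item[(M6)] $9/10\le\chi\le1-c\,\xi^{4/3}/\log(1/\xi)$, with $c>0$ an absolute constant.
\end{itemize}
\end{proposition}

Here $D$ is the Liouville quantum gravity metric, and $\chi$ is usually written $\xi Q$. Properties (M1)--(M4) are proved in \cite{DDDF,DFGPS,GM}; for the squares see \cite[Section 2.2]{DFGPS}. Property (M5) follows from \cite[Theorems 1.7, 1.10, and 1.11]{DFGPS}. Property (M6) follows from \cite[Theorem 1.1]{DGo} together with the identification of the exponent and the bounds in \cite{DGw}.

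The \emph{limit crack energy} $\cG$ is the one-dimensional Hausdorff measure of the metric $D$. In the next three theorems $\xi_0>0$ is a small absolute constant and $L:=\log(1/\xi)$.

\begin{theorem}\label{A}
Let $0<\xi<\xi_0$. Every sequence of positive numbers tending to zero has a deterministic subsequence $\eps_n$ for which the following holds almost surely. If $(u_n,K_n)$ is any quasistatic evolution for $\cG_{\eps_n}$, then there are a further subsequence and a quasistatic evolution $(u,K)$ for $\cG$ such that, for every $t\in[0,T]$,
\[
K_n(t)\to K(t)\ \text{ in }\cK_m,\qquad \nabla u_n(t)\to\nabla u(t)\ \text{ strongly in }L^2,
\]
and $\cG_{\eps_n}\llcorner(K_n(t)\setminus K_0)$ converges to $\cG\llcorner(K(t)\setminus K_0)$ weakly as measures on $\clO$.
\end{theorem}

We call \emph{crack measure} any finite measure $\mu=\cG\llcorner(K\setminus H)$, where $H\subset K\subset\R^2$ are compact and $K$ has finitely many components. The limit measures in Theorem \ref{A} are of this form.

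\begin{theorem}\label{B}
Let $0<\xi<\xi_0$. Almost surely, for every crack measure $\mu$ and for $\mu$-a.e.\ $x$,
\[
1+\xi^{4/3}L^{-10}\le\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}\le\limsup_{r\to0}\frac{\log\mu(B(x,r))}{\log r}\le1+\xi^{4/3}L^{2}.
\]
\end{theorem}

\begin{theorem}\label{C}
For all $\xi\in(0,\xi_0)$ outside an at most countable set, almost surely, for every crack measure $\mu$ and for $\mu$-a.e.\ $x$,
\[
\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r}=\alpha(\xi):=\chi(\xi)-\xi\,\limsup_{\xi'\downarrow\xi}\frac{\chi(\xi')-\chi(\xi)}{\xi'-\xi}.
\]
\end{theorem}

\begin{remark}\label{rem}
By Theorem \ref{B} and (M5), if $\mu\ne0$ then
\[
1+\xi^{4/3}L^{-10}\le\dim_{\cH}(K\setminus H)\le1+2\xi .
\]
When Theorem \ref{C} applies, $\mu$ is concentrated on a set of dimension $\alpha(\xi)$ and vanishes on all sets of smaller dimension.

Cracks do grow in the limit model. For example, let $\Omega$ be a rectangle loaded by $w=tx_2$ on its horizontal sides, and let $K_0$ be an interior point. If no energy is dissipated, the bulk energy is $t^2|\Omega|/2$. For large $t$ this exceeds the finite cost of a crack through $K_0$ that separates the loaded sides, which contradicts (b).
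\end{remark}

\begin{remark}
By (M4), dilating the specimen by $R$ multiplies the stresses of an evolution, in law, by $R^{\chi/2-1}e^{\xi h_R(0)/2}$. With the energy $\cH^\alpha$ the factor would be $R^{\alpha/2-1}$. Since $\chi<1<\alpha$, in this material the size effect is not given by the dimension of the crack.
\end{remark}

\section{Estimates for the random metric}\label{s3}

From now on $0<\xi<\xi_0$, and $c,C$ denote positive absolute constants. In Sections \ref{s3}--\ref{s5} we multiply $D$ by a deterministic constant so that $F:=\log D(0,e_1)$ has mean zero. This does not affect Theorems \ref{B} and \ref{C}. Let
\[
\Theta:=\sup_{x,y\in B_{30}}\frac{D(x,y)}{|x-y|^{1/2}},\qquad
\fd:=\inf\{D(x,y):x,y\in B_{29},\ |x-y|\ge\tfrac1{20}\}.
\]
The first estimate is uniform as $\xi\to0$. The norms are those of $L^p(\PP)$.

\begin{proposition}\label{conc}
We have $\|\Theta\|_{c/\xi^2}+\|1/\fd\|_{c/\xi^2}\le C$, and $\PP(|F|>\tau)\le2e^{-c\tau^2/\xi^2}$ for $0<\tau\le1$.
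\end{proposition}

\begin{proof}
Let $q:=\xi^{-2}/2000$, which is large, and let $\cM:=\|e^{|F|}\|_q$, which is finite by (M5). We bound everything in terms of $\cM$, and then $\cM$ in terms of itself.

For $x,y\in B_{60}$ the variance of $h_{|x-y|}(x)$ is at most $C+\log(1/|x-y|)$. By (M4), (M6), and H\"older's inequality, $\|D(x,y)\|_{q/2}\le C\cM|x-y|^{4/5}$. Kolmogorov's dyadic chaining gives $\|\Theta\|_{q/2}\le C\cM$.

Likewise $\|1/D(x,y)\|_{q/2}\le C\cM$ if $|x-y|\ge1/40$. Note that $\fd\le\Theta$. If the points of a pair realizing $\fd$ are moved by at most $(\fd/\Theta)^2/100$, their $D$-distance stays below $3\fd$. Hence $\fd^{-1}\le C\Theta^8\iint D(x,y)^{-9}dx\,dy$, where the integral is over pairs in $B_{30}$ with $|x-y|\ge1/40$. It follows that $\|1/\fd\|_{q/34}\le C\cM^{17}$.

Let $\Theta_R,\fd_R$ be the same variables for the field $h(R\,\cdot)-h_R(0)$. Let $R_*$ be the least $R\in\{2,4,8,\dots\}$ such that
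\[
\fs(0,R)\fd_R>e^F\qquad\text{and}\qquad \fs(0,R)\Theta_R\le R^2e^F .
\]
The inequalities of H\"older and Markov give $\PP(R_*>R)\le2(C\cM^{18}R^{-4/5})^{q/36}$. Therefore $\|R_*\|_{q/90}\le C\cM^{23}$.

Let $\nu$ be the normalized $D$-length measure on a geodesic from $0$ to $e_1$. By the first condition the geodesic lies in $B_{R_*}$. By the second, $\nu(B(x,\rho))\le R_*^2\rho^{1/2}$ for all $x$ and $\rho$. If $\sigma$ is the uniform probability on $\partial B_1$, we obtain
\begin{equation}\label{energy}
\iint\log\frac1{|x-y|}\,d(\nu-\sigma)\,d(\nu-\sigma)\le6\log R_*+2\le9\log R_* .
\end{equation}

Write $h=\sum_ig_i(f_i-\int f_i\,d\sigma)$, where the $g_i$ are independent standard Gaussian variables and the $f_i\in C_c^\infty$ form an orthonormal basis for $\frac1{2\pi}\int|\nabla f|^2$. By (M3),
\[
|F(h+f)-F(h)|\le\xi\|f\|_\infty,\qquad F(h+f)-F(h)\le\log\int e^{\xi f}d\nu .
\]
Thus $F$ is Lipschitz in $g_1,\dots,g_n$, and $\partial F/\partial g_i=\xi\int f_i\,d(\nu-\sigma)$ at points of differentiability. By Parseval's identity and \eqref{energy}, the squared norm of this gradient is at most $9\xi^2\log R_*$.

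The Maurey--Pisier inequality \cite{Pi} states that $\EE e^{\Phi-\EE\Phi}\le\EE e^{\pi^2|\nabla\Phi|^2/8}$ for a Lipschitz function $\Phi$ of a standard Gaussian vector. Apply it conditionally on $(g_i)_{i>n}$. The conditional mean of $F$ tends to $0$ as $n\to\infty$, so Fatou's lemma gives, for $|p|\le q$,
\[
\EE e^{pF}\le\EE R_*^{12p^2\xi^2}\le(C\cM^{23})^{12p^2\xi^2}.
\]
Here we used $12q^2\xi^2\le q/90$. The choice $p=\pm q$ yields $\cM\le C\cM^{276/2000}$, whence $\cM\le C$. This proves the bounds on $\Theta$ and $\fd$. It also gives $\EE e^{pF}\le e^{Cp^2\xi^2}$ for $|p|\le q$, which implies the tail estimate.
\end{proof}

We shall work with the scales and grids
\[
b:=\xi^{-2},\qquad r_k:=b^{-k},\qquad Z_N:=B_N\cap b^{-2N}\mathbb Z^2 .
\]
Note that $\log b=2L$ and $\#Z_N\le b^{6N}$. If $Y$ is a random variable or an event defined in terms of $h$, then $Y(z,r)$ denotes the same object for the field $h(z+r\,\cdot)-h_r(z)$. We say that $Y$ is \emph{annular} if it is determined by the restriction of $h$ to $\An(0;1/b,30)$.

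\begin{lemma}\label{ann}
Let $Y\ge0$ be annular, with $\EE e^Y\le2$. With probability at least $1-b^{-N}$,
\[
\sum_{k=1}^NY(z,r_k)\le CLN\qquad\text{for all }z\in Z_N .
\]
In particular, let an annular event have probability at least $1-e^{-CL/\eta}$. Then, with probability at least $1-b^{-N}$, at each $z\in Z_N$ it fails for at most $\eta N$ of the scales $r_1,\dots,r_N$.
\end{lemma}

\begin{proof}
The variable $Y(z,r_k)$ is a function of the pairings of $h$ with mean zero test functions supported in $\An_k:=\An(z;r_{k+1},30r_k)$. For $k$ of a given parity these annuli are disjoint. A function on $\An_k$ has an extension to the plane with Dirichlet integral at most $p$ times larger, where $p$ is an absolute constant. By duality,
\[
{\rm Var}\sum_k(h,\varphi_k)\le p\sum_k{\rm Var}(h,\varphi_k)
\]
for mean zero $\varphi_k$ supported in $\An_k$, with $k$ of a given parity.

By \cite[Theorem 1(i)]{CDP}, this covariance inequality implies $\EE\prod_k\Phi_k\le\prod_k\|\Phi_k\|_p$ for nonnegative functions $\Phi_k$ of the respective pairings. The extension from finitely to countably many pairings follows by martingale convergence. Combining the two parities by the Cauchy--Schwarz inequality, we get $\EE\exp(\frac1{2p}\sum_{k\le N}Y(z,r_k))\le2^N$. Markov's inequality and a union bound prove the first claim. For the second, let $Y$ be $CL/\eta$ times the indicator of failure.
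\end{proof}

By the Borel--Cantelli lemma, statements of this kind hold almost surely for all large $N$. We apply them to countably many variables, none of which depends on the crack.

\begin{defin}[Regular scales]
For $A>1$, let $\cR_A$ be the annular event that every path crossing $\An(0;1/8,1/4)$ has $D$-length at least $1/A$, and that $\An(0;6,7)$ contains a Jordan curve surrounding $0$ with $D$-length at most $A$.
\end{defin}

By Proposition \ref{conc},
\begin{equation}\label{reg}
\PP(\cR_A)\to1\quad\text{as }A\to\infty,\text{ uniformly in }\xi<\xi_0 .
\end{equation}
Indeed, crossings have length at least $\fd$. For the Jordan curve, take points on $\partial B_{13/2}$ spaced by about $(\fd/\Theta)^2/100$ and join consecutive ones by geodesics. Each geodesic is shorter than $\fd$, so it stays within $1/20$ of its starting point. The resulting loop contains a Jordan curve surrounding $0$, of length at most $C\Theta^2/\fd$.

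Next we measure how far $D$ is from a multiple of the Euclidean metric. Let $U_0:=\An(0;5/b,20)$. Let $W$ be the oscillation of $\log D^{U_0}(x,y)$ over the pairs with
\begin{equation}\label{pairs}
10/b\le|x|\le10,\qquad|x-y|=1/b .
\end{equation}

\begin{lemma}\label{W}
Almost surely, for large $N$ and all $z\in Z_N$, we have $\sum_{k\le N}(W(z,r_k)\wedge1)^2\le C\xi^2L^3N$.
\end{lemma}

\begin{proof}
For $\xi\le\tau\le1/10$ consider the event that
\[
\big|\log D(x,y)-\chi\log|x-y|\big|\le\tau\quad\text{for all }x,y\in B_{11}\text{ with }1/b\le|x-y|\le2/b .
\]
For one pair at distance comparable to $1/b$, the inequality with $\tau/2$ fails with probability at most $Ce^{-c\tau^2/(\xi^2L)}$, by (M4) and Proposition \ref{conc}. Moreover $\Theta\le C$ outside an event of probability $e^{-c/\xi^2}$. When $\Theta\le C$, it suffices to check the inequality with $\tau/2$ on a grid of mesh $b^{-5}$. So the event fails with probability at most $b^Ce^{-c\tau^2/(\xi^2L)}$.

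On this event, a geodesic joining a pair \eqref{pairs} stays in $B(x,2/b)\subset U_0$, because $2^\chi e^{-\tau}>e^\tau$. Thus $D^{U_0}=D$ on these pairs and $W\le2\tau$. Hence $(W\wedge1)^2/(C\xi^2L^2)$, which is annular by (M2), satisfies the hypothesis of Lemma \ref{ann}.
\end{proof}

Finally we control the field itself. Let $X(x,y)$ be the mean of $h$ on the segment $[x,y]$. If $|x-x'|$ and $|y-y'|$ are at most $\beta|x-y|$, with $\beta\le1/4$, then
\begin{equation}\label{seg}
{\rm Var}\big(X(x,y)-X(x',y')\big)\le C\beta .
\end{equation}
To see this, cut both segments into $n\simeq1/\beta$ equal parts. Corresponding parts lie in balls $B^i$ of comparable size and bounded overlap. By the trace and Poincar\'e inequalities, the means of a function $f$ on corresponding parts differ by at most $C\|\nabla f\|_{L^2(B^i)}$. So its means on the two segments differ by at most $Cn^{-1/2}\|\nabla f\|_{L^2}$, and \eqref{seg} follows by duality. We use a continuous version of $X$.

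Consider the means $X(x,y)$ with $x,y\in B_{10}$ and $|x-y|\ge1/(2b)$, and the means $h_\rho(x)$ with $x\in B_{10}$ and $1/b\le\rho\le1$. Let $V$ be the least number such that
\begin{itemize}
\item[(V1)] any two of these means differ by at most $V$;
\item[(V2)] $|X(x,y)-X(x,y')|\le V\big(|y-y'|/|x-y|+1/b\big)^{1/2}$ for any two of these segments with a common endpoint.
\end{itemize}

\begin{lemma}\label{V}
With probability at least $1-b^{-N}$, we have $\sum_{k\le N}V(z,r_k)^2\le CL^2N$ for all $z\in Z_N$.
\end{lemma}

\begin{proof}
We can write $V=\sup_\nu|(h,\nu)|$. The measures $\nu$ have zero mass, support in $B_{11}$, and total variation at most $2b^{1/2}$. By \eqref{seg} their variances are at most $CL$. They depend on boundedly many real parameters, in a H\"older continuous way in $L^2(\PP)$, with constant $b^C$. Dudley's entropy bound gives $\EE V^2\le CL^2$.

The logarithmic potential of each $\nu$ is $\frac12$-H\"older continuous with constant $Cb$. So two of these pairings, taken at scales $r_k$ and $r_{k+j}$, have covariance at most $C\min\{L,b^{(3-j)/2}\}$ in absolute value.

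Now $(\sum_{k\le N}V(z,r_k)^2)^{1/2}$ is a supremum of Gaussian variables $\sum_kc_k(h,\nu_k)$, with $\sum c_k^2\le1$ and $\nu_k$ at scale $r_k$. Their variances are at most $CL$, and the supremum has mean at most $CL\sqrt N$. Gaussian concentration and a union bound over $Z_N$ conclude the proof.
\end{proof}

\section{Dimension of cracks with finite energy}\label{s4}

In this section we prove Theorem \ref{B}. We first reduce Theorems \ref{B} and \ref{C} to arcs.

A continuum of finite length in a metric space is arcwise connected, and is the union of countably many arcs and a null set \cite[Section 4.4]{AT}. By \eqref{reg} and Lemma \ref{ann}, each point of $K\setminus H$ is surrounded by arbitrarily small Jordan curves of finite $D$-length. Such a curve, together with the part of $K$ inside it, has finite length and finitely many components. Hence a crack measure $\mu$ is concentrated on countably many arcs of finite $D$-length. By the Besicovitch density theorem, at $\mu$-a.e.\ point of such an arc, $\mu$ and the length measure of the arc have the same local dimensions.

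So let $P\colon[0,\ell]\to\R^2$ be injective and parametrized by $D$-length, and let $\mu$ be its length measure. By metric differentiability \cite{Ki}, for a.e.\ $t\in(0,\ell)$,
\begin{equation}\label{md}
D(P(s),P(s'))=(1-o(1))(s'-s)\qquad\text{as }s\uparrow t,\ s'\downarrow t .
\end{equation}
Below, $t$ is such a point and $x:=P(t)$.

We construct nested partitions of $[0,\ell]$. The whole interval is the only interval of level $k_0-1$, where $k_0\ge1$ and $4r_{k_0}\le{\rm diam}\,P[0,\ell]$. Given an interval $I$ of level $k$, let $t_0$ be its left endpoint. Let $t_{i+1}$ be the first time after $t_i$ at which $|P-P(t_i)|=r_{k+1}$, as long as such a time exists in $I$. Then move the last of these times to the right endpoint of $I$. The intervals $[t_i,t_{i+1}]$ are the \emph{children} of $I$, and have level $k+1$. All children but the last are called \emph{standard}.

The image of an interval of level $k\ge k_0$ has diameter at least $r_k$, and lies within $2r_k$ of its initial point. Its \emph{chord} is the segment joining its endpoints. The chord of a standard interval has length exactly $r_k$.

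We regard $[0,\ell]$ as a probability space, with the filtration $\cF_k$ generated by these partitions. Conditional expectations below refer to this space, with $h$ fixed. Let $I_k$ be the interval of level $k$ containing $t$, let $x_k$ be the initial point of $P(I_k)$, and let
\[
S_k:=h_{r_k}(x_k).
\]
Define $v_k$ as $V(x_k,r_k)$, but with $B_3$ in place of $B_{10}$. Then $S_k$ and $v_k$ are $\cF_k$-measurable, and $v_k\le V(z,r_k)$ if $|z-x|\le r_k$. By Lemma \ref{V}, for large $N$,
\begin{equation}\label{vk}
|S_{k+1}-S_k|\le v_k,\qquad\sum_{k\le N}v_k^2\le CL^2N .
\end{equation}

To prove Theorem \ref{B} we need three lemmas. The first expresses the local dimension through $S_N$.

\begin{lemma}\label{size}
If $k$ is large, $|z-x|\le r_k/100$, and $\cR_A(z,r_k)$ holds, then $|I_k|$ and $\mu(B(x,r_k))$ lie between $\fs(z,r_k)/A$ and $2A\,\fs(z,r_k)$. Moreover, both $\log|I_N|$ and $\log\mu(B(x,r_N))$ are equal to
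\[
\chi\log r_N+\xi S_N+o(N).
\]
\end{lemma}

\begin{proof}
The path $P|_{I_k}$ crosses $\An(z;r_k/8,r_k/4)$, which gives the lower bounds. The Jordan curve given by $\cR_A(z,r_k)$ encloses $P(I_k)$ and $B(x,r_k)$. For large $k$ it does not enclose the endpoints of $P$. Let $s$ and $s'$ be the first and last times at which $P$ meets it. They tend to $t$ by injectivity, so \eqref{md} gives $s'-s\le2A\,\fs(z,r_k)$. This proves the upper bounds.

Fix $\eta\in(0,1)$, and let $z\in Z_{2N}$ be nearest to $x$. By \eqref{reg} and Lemma \ref{ann}, for a suitable $A$ and all large $N$, the event $\cR_A(z,r_k)$ holds for some $k\in[(1-\eta)N,N]$ and for some $k\in[N,(1+\eta)N]$. For these $k$, (V1) and Lemma \ref{V} give $|h_{r_k}(z)-S_N|\le CL\sqrt\eta\,N$. Since $|I_k|$ and $\mu(B(x,r_k))$ are monotone in $k$ and $\eta$ is arbitrary, the second claim follows.
\end{proof}

The second lemma shows that, at most scales, the children have nearly equal lengths. Let $C_1$ be a large absolute constant.

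\begin{defin}[Balanced intervals]
An interval $I$ of level $k$, with $P(I)$ starting at $x_I$, is \emph{balanced} if there are a family $\cJ$ of its standard children and a polygonal line in $B(x_I,3r_k)$, with sides of length $r_{k+1}$ and with the same endpoints as $P|_I$, such that:
\begin{itemize}
\item[(i)] the sides are the chords of the intervals in $\cJ$ and at most $C_1$ other segments;
\item[(ii)] $\sum_{J\in\cJ}|J|\ge(1-C_1/b)|I|$;
\item[(iii)] $\omega:=\max_{J,J'\in\cJ}\log(|J|/|J'|)\le1$.
\end{itemize}
For each balanced interval we fix a choice with least $\omega$. For the other intervals we set $\omega:=1$. We write $\omega_k$ for the value at $I_k$.
\end{defin}

\begin{lemma}\label{bal}
For large $N$ we have $\sum_{k\le N}\omega_k^2\le C\xi^2L^3N$.
\end{lemma}

\begin{proof}
By Lemma \ref{W} it suffices to show the following for large $k$: if $|z-x|\le r_{k+1}$ and $W:=W(z,r_k)<1/2$, then $I:=I_k$ is balanced and $\omega_k\le W+1/b$.

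Rescale the plane so that $z=0$ and $r_k=1$. Let $d$ be the minimum of $D^{U_0}$ over the pairs \eqref{pairs}. A path that starts in $\{10/b\le|y|\le10\}$ and moves by $1/b$ has length at least $d$. On the other hand, a chain of steps of size $1/b$ gives
\begin{equation}\label{chain}
D(y,y')\le Cd\,(1+b|y-y'|)
\end{equation}
whenever $10/b\le|y|,|y'|\le9$.

Let $s^-<t<s^+$ be the first and last times at which $P\in\overline B_{10/b}$. For large $k$ both $P(s^\pm)$ lie on $\partial B_{10/b}$. By \eqref{md} and \eqref{chain}, $s^+-s^-\le Cd$. The lower bound on lengths then gives $P[s^-,s^+]\subset B_{C/b}$. Consequently \eqref{chain} holds for all $y,y'\in P(I)$, since a point of $P(I)\cap B_{10/b}$ can be replaced by $P(s^-)$.

By \eqref{md} and \eqref{chain}, $|I|\le Cbd$. Also $|I|\ge cbd$, because $P|_I$ crosses $\An(0;10/b,1/3)$. Using \eqref{md} once more, for large $k$ the length $|I|$ exceeds the $D$-distance between the endpoints of $P|_I$ by at most $d/b$. By the triangle inequality the same holds for every subinterval of $I$. In particular every child has length at most $Cd$.

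Let $\cJ$ be the family of standard children disjoint from $[s^-,s^+]$. Their lengths lie between $d$ and $d(e^W+1/b)$, so $\omega\le W+1/b$. The remaining children have total length at most $Cd$, which gives (ii). They form at most two blocks of consecutive intervals, and the images of the endpoints of each block are at Euclidean distance at most $C/b$. Each block can therefore be bridged by at most $C$ sides of length $1/b$. This gives (i).
\end{proof}

The third lemma says that a nearly straight polygonal line sees almost the same mean of $h$ as its chord.

\begin{lemma}\label{poly}
Let $y_0,\dots,y_n\in B(x_k,3r_k)$, with $|y_i-y_{i-1}|=r_{k+1}$ and $|y_n-y_0|=r_k$. Let $e:=\min\{1,n/b-1\}$. Then
\[
\Big|\frac1n\sum_{i=1}^nX(y_{i-1},y_i)-X(y_0,y_n)\Big|\le CL\,v_k\,(e^{1/4}+\xi).
\]
\end{lemma}

\begin{proof}
By (V1) we may assume $e\le1/10$. To an interval of indices $[i,j]$ assign the weight $(j-i)/n$ and the deficit
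\[
\delta:=1-\frac{|y_j-y_i|}{(j-i)r_{k+1}}\ge0 .
\]
By the triangle inequality, the weighted sum of the deficits of non-overlapping intervals is at most $e$.

Starting from $[0,n]$, split an interval at a middle index $l$ whenever $j-i\ge2$ and $\delta\le1/10$. Both parts have deficit at most $3/10$, so all chords that occur are longer than $r_{k+1}/2$. Let $p:=(l-i)/(j-i)\in[1/3,2/3]$ and $y^*:=(1-p)y_i+py_j$. Then
\[
|y_l-y^*|^2=(1-p)|y_l-y_i|^2+p|y_l-y_j|^2-p(1-p)|y_j-y_i|^2\le C\delta|y_j-y_i|^2 .
\]
Since $X(y_i,y_j)=pX(y_i,y^*)+(1-p)X(y^*,y_j)$ and $b^{-1/2}=\xi$, property (V2) gives
\[
|X(y_i,y_j)-pX(y_i,y_l)-(1-p)X(y_l,y_j)|\le Cv_k(\delta^{1/4}+\xi).
\]
By Jensen's inequality, the weighted sum of these errors over one generation is at most $Cv_k(e^{1/4}+\xi)$. There are at most $CL$ generations. The final intervals that are not single sides have total weight at most $10e$. By (V1), replacing their chords by their sides costs at most $10e\,v_k$.
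\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
We write $\langle a_k\rangle:=N^{-1}\sum_{k_0\le k<N}a_k$. All estimates hold for a.e.\ $t$ and large $N$. By \eqref{vk} and the strong law for martingales,
\begin{equation}\label{lln}
\langle a_k-\EE(a_k|\cF_k)\rangle\to0\quad\text{if $a_k$ is $\cF_{k+1}$-measurable and }|a_k|\le1+v_k .
\end{equation}

Call the step $k$ \emph{good} if $I_k$ is standard and balanced and $I_{k+1}$ belongs to its family $\cJ$. Unbalanced intervals have frequency at most $\langle\omega_k^2\rangle$. By (ii) and \eqref{lln}, the steps at which $I_k$ is balanced and $I_{k+1}\notin\cJ$ have frequency at most $C/b$. If $I_k$ is not standard, one of these two cases occurred at step $k-1$. By Lemma \ref{bal},
\begin{equation}\label{bad}
\langle1_{\{k\text{ not good}\}}\rangle\le C\xi^2L^3 .
\end{equation}
If $I_k$ is standard and balanced, its polygonal line has $n\ge b$ sides, and we set $e_k:=\min\{1,n/b-1\}$. Otherwise we set $e_k:=0$. Define $\delta_N$ by $|I_N|=r_N^{1+\delta_N}$.

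\emph{Step 1: tortuosity increases the dimension.} On a good step, let $\zeta_k$ be the logarithm of the ratio between $|I_{k+1}|$ and the average length of the intervals in $\cJ$. On the other steps let $\zeta_k:=0$. These ratios $\rho$ have average one and satisfy $|\log\rho|\le\omega_k$. Since $\rho\log\rho\le\rho(\rho-1)$, we get $\EE(\zeta_k|\cF_k)\le C\omega_k^2$. On a good step,
\[
\log\frac{|I_k|}{|I_{k+1}|}\ge\log(n-C_1)-\zeta_k\ge\log b+\frac{e_k}2-\frac Cb-\zeta_k .
\]
The left-hand side is nonnegative on every step. Summing, and using \eqref{lln}, \eqref{bad}, and Lemma \ref{bal}, we obtain
\begin{equation}\label{one}
\langle e_k\rangle\le4L\,y_N,\qquad y_N:=\delta_N+C_2\xi^2L^3,
\end{equation}
for an absolute constant $C_2$. In particular $y_N\ge0$.

\emph{Step 2: the field can drift only if the arc is tortuous.} Let $\tilde S_k$ be the mean of $h$ on the chord of $I_k$ if $I_k$ is standard, and let $\tilde S_k:=S_k$ otherwise. By (V1), $|\tilde S_{k+1}-\tilde S_k|\le v_k$ and $|\tilde S_N-S_N|\le v_N=o(N)$. By \eqref{vk}, \eqref{bad}, and the Cauchy--Schwarz inequality, the steps that are not good contribute at most $C\xi L^{5/2}$ to $|\tilde S_N|/N$.

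If $I_k$ is standard and balanced, then (i)--(iii) give
\[
\sum_{J\in\cJ}\Big|\frac{|J|}{|I_k|}-\frac1n\Big|\le C\Big(\omega_k+\frac1b\Big).
\]
Together with (V1) and Lemma \ref{poly}, this yields
\[
\big|\EE\big((\tilde S_{k+1}-\tilde S_k)1_{\{k\text{ good}\}}\,\big|\,\cF_k\big)\big|\le Cv_k\big(\omega_k+Le_k^{1/4}+L\xi\big).
\]
By \eqref{lln} and H\"older's inequality,
\begin{equation}\label{two}
|S_N|/N\le CL^2\langle e_k\rangle^{1/4}+C\xi L^{5/2}.
\end{equation}

\emph{Step 3: conclusion.} Let $\lambda:=1-\chi$. Lemma \ref{size} gives $\delta_N+\lambda=-\xi S_N/(2LN)+o(1)$. By (M6), $\lambda\ge c\xi^{4/3}/L$, which is much larger than $\xi^2L^3$. Hence \eqref{one} and \eqref{two} imply
\[
y_N+\lambda/2\le C\xi L^{5/4}y_N^{1/4}.
\]
Dropping one or the other term on the left, we find $c\,\xi^{4/3}L^{-9}\le y_N\le C\xi^{4/3}L^{5/3}$. For small $\xi_0$ it follows that $\xi^{4/3}L^{-10}\le\delta_N\le\xi^{4/3}L^2$. By Lemma \ref{size} this proves the theorem.
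\end{proof}

\section{The dimension as a material constant}\label{s5}

In this section we prove Theorem \ref{C}. We compare $D$ with the metric $D'$ built from the same field with a nearby parameter $\xi'$. An arc along which $S_N$ has the wrong slope would produce paths that are too short for $D'$.

Let $\varsigma\in\{-1,1\}$ and $\theta\in\R$. We say that $(\varsigma,\theta)$ is \emph{admissible} if there is a sequence $\xi_j\to\xi$ such that
\begin{equation}\label{adm}
\varsigma(\xi_j-\xi)>0,\qquad\chi(\xi_j)-\chi(\xi)\ge\theta(\xi_j-\xi).
\end{equation}
Given $\delta>0$ and an integer $M$, let $\Lambda:=M\log b$ and consider the open set
\[
U:=\{y:\ \varsigma(h_{r_M}(y')-\theta\Lambda)>-\delta\Lambda\ \text{ for all }y'\in\overline B(y,2r_M)\}.
\]

\begin{lemma}\label{comp}
Let $(\varsigma,\theta)$ be admissible and let $\delta,p_0,A_0>0$. There is $c_*>0$ such that, for infinitely many $M$, the following annular event has probability at least $1-p_0$: every path in $\overline\An(0;1/8,1/4)$ that joins the two boundary circles and has $D$-length at most $A_0$ spends $D$-length at least $c_*$ in $U$.
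\end{lemma}

\begin{proof}
Fix a small $\eta>0$, depending on $\delta$ and $\theta$. Primes refer to the parameter $\xi'=\xi_j$; the scales $r_k$ are still those defined by $\xi$. By Proposition \ref{conc} and \eqref{reg}, there is $A$, independent of $j$, such that $\PP(\fd'<1/A)\le p_0/2$ and Lemma \ref{ann} applies to $\cR_A\cap\cR_A'$ with $\eta/2$. Choose $\tau>0$ with $e^{-\delta\tau/2}A_0\le A^{-3}/2$. For large $j$, choose $M$ with $\tau\le|\xi'-\xi|\Lambda\le2\tau$. Then $M\to\infty$ as $j\to\infty$.

For large $j$, with probability at least $1-p_0$, we have $\fd'\ge1/A$ and $\sup_{B_1}|h_{r_1}|\le\Lambda$, and the conclusions of Lemmas \ref{ann} and \ref{V} hold with $N=M$. We work on this event.

Each $z\in Z_M\cap B_1$ has a scale $\rho(z)=r_k$, with $(1-\eta)M\le k\le M$, at which both $\cR_A$ and $\cR'_A$ hold. By \eqref{adm},
\[
\frac{\fs'(z,r_k)}{\fs(z,r_k)}\le\exp\Big(|\xi'-\xi|\;\varsigma\big(h_{r_k}(z)-\theta k\log b\big)\Big).
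\]
Since $|h_{r_k}(z)|\le C\Lambda$ by Lemma \ref{V}, this ratio is at most $e^{C(1+|\theta|)\tau}$.

Suppose now that $\overline B(z,r_k/4)\not\subset U$. Then some $y'\in B(z,3r_k)$ satisfies $\varsigma(h_{r_M}(y')-\theta\Lambda)\le-\delta\Lambda$. Lemma \ref{V}, applied at the point of $Z_M$ nearest to $y'$, gives $|h_{r_k}(z)-h_{r_M}(y')|\le C\sqrt\eta\,\Lambda$. If $\eta$ was chosen so that $C\sqrt\eta+|\theta|\eta\le\delta/2$, the ratio is at most $e^{-\delta\tau/2}$ in this case.

Let $\gamma$ be a path as in the statement, parametrized by $D$-length. Set $t_0:=0$. Given $t_i$, let $z_i\in Z_M$ be nearest to $\gamma(t_i)$, and let $t_{i+1}$ be the first later time at which $|\gamma-z_i|=\rho(z_i)/4$. Stop when there is no such time. Write $\fs_i:=\fs(z_i,\rho(z_i))$, and define $\fs_i'$ similarly. Each completed step satisfies $t_{i+1}-t_i\ge\fs_i/A$, and is enclosed by a Jordan curve of $D'$-length at most $A\fs_i'$.

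The interiors of these curves cover a connected set of diameter at least $1/10$. Keep only the interiors that are maximal under inclusion. If two of them meet, so do their boundaries. Hence the remaining curves form a connected set of diameter at least $1/10$, whose $D'$-length is at least $\fd'$. Therefore
\[
\frac1A\le A\sum_i\fs_i'\le A^2\sum_i\frac{\fs'_i}{\fs_i}(t_{i+1}-t_i)\le A^2\Big(e^{-\delta\tau/2}A_0+e^{C(1+|\theta|)\tau}|\gamma^{-1}(U)|\Big).
\]
The claim follows with $c_*:=\frac12A^{-3}e^{-C(1+|\theta|)\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
We use the notation of Section \ref{s4}. Let $(\varsigma,\theta)$ be admissible and let $\Sigma_k:=\varsigma(S_k/\log b-\theta k)$. We claim that almost surely, for every arc and a.e.\ $t$,
\begin{equation}\label{slope}
\liminf_{N\to\infty}\Sigma_N/N\ge0 .
\end{equation}

Fix $\delta>0$. Choose $A_1$ so that Lemma \ref{ann} applies to $\cR_{A_1}$ with $\eta=\delta$. Apply Lemma \ref{comp} with $A_0=2A_1$ and $p_0=e^{-CL/\delta}$, and take any large $M$ that it provides. Let $z\in Z_N$ be nearest to $x$. By Lemmas \ref{ann} and \ref{V}, for large $N$ all but $3\delta N$ of the indices $k\le N$ have three properties: $\cR_{A_1}(z,r_k)$ holds, the event of Lemma \ref{comp} holds at $(z,r_k)$, and $V(z,r_k)\le\delta\Lambda$.

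For such $k$, if large, $P|_{I_k}$ crosses $\An(z;r_k/8,r_k/4)$, and $|I_k|\le2A_1\fs(z,r_k)$ by Lemma \ref{size}. So on a fraction at least $c_*/(2A_1)$ of $I_k$ we have $\varsigma(S_{k+M}-h_{r_k}(z)-\theta\Lambda)>-\delta\Lambda$. Since $|S_k-h_{r_k}(z)|\le V(z,r_k)\le\delta\Lambda$, we get
\[
\PP(\Sigma_{k+M}-\Sigma_k\ge-2\delta M\,|\,\cF_k)\ge c_*/(2A_1).
\]
In view of \eqref{vk}, Proposition \ref{mart} in the Appendix gives \eqref{slope}.

Let $\theta^+$ be the upper right Dini derivative of $\chi$ at $\xi$, and let $\theta^-$ be the lower left one. The pair $(1,\theta)$ is admissible for $\theta<\theta^+$, and $(-1,\theta)$ is admissible for $\theta>\theta^-$. Taking $\theta$ rational in \eqref{slope}, we obtain
\[
\theta^+\le\liminf_{N\to\infty}\frac{S_N}{N\log b}\le\limsup_{N\to\infty}\frac{S_N}{N\log b}\le\theta^- .
\]
If $\theta^+<\theta^-$, then $\xi$ is a strict local maximum point of $\xi'\mapsto\chi(\xi')-\theta\xi'$ for some rational $\theta$. There are at most countably many such points. For all other $\xi$ we have $S_N/(N\log b)\to\theta^+$, which is finite by \eqref{vk}. By Lemma \ref{size} the local dimension is $\chi-\xi\theta^+$.
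\end{proof}

\section{Convergence of the crack energies}\label{s6}

In this section we prove the analogues of properties (2) and (4) for the varying energies $\cG_{\eps_n}$. Since cracks must stay in $\clO$, we first study the internal metrics.

\begin{proposition}\label{int}
Every sequence tending to zero has a subsequence $\eps_n$ such that, almost surely, $D_{\eps_n}\to D$ locally uniformly and $d_n:=D_{\eps_n}^{\clO}\to D^{\clO}$ uniformly. In particular $D^{\clO}$ is continuous on $\clO\times\clO$.
\end{proposition}

\begin{proof}
By (M1) we may assume that $D_{\eps_n}\to D$ almost surely. The set $\clO$ is a finite union of closed squares, and nearby points in different squares are both close to a common point of these squares. So by (M1) the laws of $d_n$ are tight. It suffices to show that, almost surely, every uniform cluster point $d$ of $d_n$ equals $D^{\clO}$. Tightness then gives convergence in probability, and a subsequence converges almost surely.

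The limit $d$ is a continuous length metric with $d\ge D$. Hence $d\ge D^{\clO}$. Near a point of $\Omega$ the $D_{\eps_n}$-geodesics stay in $\Omega$ for large $n$, so $d=D$ locally in $\Omega$. By continuity, the $d$-distance between the endpoints of a path with interior in $\Omega$ is at most its $D$-length.

It remains to prove that $d(P(0),P(\ell))\le\ell$ for every arc $P\colon[0,\ell]\to\clO$ parametrized by $D$-length. By Theorem \ref{B}, the closed set $Z:=P^{-1}(\partial\Omega)$ has measure zero. By subdivision and continuity, we may assume that $P$ avoids the corners of $\partial\Omega$ and has its endpoints in $\Omega$. Let $O\supset Z$ be open, with $|O|<\delta$.

By Lemma \ref{ann} there is a fixed $A$ with this property: for each $t\in Z$ there are arbitrarily small $r$, and points $z$ with $|z-P(t)|\le r/100$, such that $\cR_A(z,r)$ holds. For small $r$, the set $\Omega$ coincides with a half-plane in $B(z,8r)$. The Jordan curve then contains an arc $\Gamma_t$, with interior in $\Omega$ and endpoints on $\partial\Omega$, which cuts off a small relatively open set $U_t\supset\clO\cap B(z,6r)$ of $\clO$. Let $J_t$ be the component of $P^{-1}(U_t)$ containing $t$. For small $r$ we have $J_t\subset O$. Moreover, the $d$-diameter of $\Gamma_t$ is at most $A\fs(z,r)\le A^2|J_t|$.

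Take a minimal finite cover of $Z$ by these intervals. No point lies in more than two of them, and none contains another. If $J_t$ and $J_{t'}$ overlap, then $\Gamma_t$ meets $U_{t'}$ and $\Gamma_{t'}$ meets $U_t$. This forces $\Gamma_t\cap\Gamma_{t'}\ne\emptyset$, since otherwise the small set $U_t\cup U_{t'}$ would be open and closed in $\clO$. We can therefore follow $P$ outside these intervals and the arcs $\Gamma_t$ across them. This gives $d(P(0),P(\ell))\le\ell+2A^2\delta$, and $\delta$ is arbitrary.
\end{proof}

From now on we fix such a subsequence and a realization for which Proposition \ref{int} holds. We write $\cG_n:=\cG_{\eps_n}$.

\begin{lemma}[Lower semicontinuity]\label{lsc}
If $K_n\to K$ in $\cK_m$ and $U$ is open, then $\cG(K\cap U)\le\liminf_n\cG_n(K_n\cap U)$.
\end{lemma}

\begin{proof}
We use the following form of Go\l\k{a}b's theorem \cite[Theorem 3.3]{PS}. In a complete metric space, if closed connected sets $C_n$ and closed sets $F_n$ converge to $C$ and $F$ in the Hausdorff metric, then $\cH^1(C\setminus F)\le\liminf_n\cH^1(C_n\setminus F_n)$.

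Since $\kappa_{\eps_n}$ is continuous and positive, $\cG_n$ is the one-dimensional Hausdorff measure of $D_{\eps_n}$. The isometric embeddings $x\mapsto D_{\eps_n}(x,\cdot)$ of $\clO$ into $C(\clO)$ converge uniformly to $x\mapsto D(x,\cdot)$. Pass to a subsequence that realizes the lower limit and along which the components of $K_n$ converge. Apply the quoted theorem to the images of each component and of $\clO\setminus U$, and add the inequalities.
\end{proof}

\begin{lemma}[Extension property]\label{ext}
Let $H_n\to H$ in $\cK_m$, and let $H\subset K\in\cK_m$ with $\cG(K\setminus H)<\infty$. Then there are $K_n\in\cK_m$ such that $K_n\supset H_n$, $K_n\to K$, and
\[
\limsup_{n\to\infty}\cG_n(K_n\setminus H_n)\le\cG(K\setminus H).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ and a finite $\delta$-dense set $Q\subset K$. Let $H':=H\cup Q$. Suppose that a component of $K$ contains at least two components of $H'$. Collapse each of the latter to a point, and use the quotient of the metric $D$. The result is a continuum of finite length, hence arcwise connected. So it contains an arc joining two of the collapsed points and avoiding the others. This arc lifts to an arc of finite length in $K$, which joins two components of $H'$ and whose interior avoids $H'$. Add it to $H'$ and repeat. After finitely many steps we have arcs, of total length at most $\cG(K\setminus H)$, whose union with $H\cup Q$ has at most $m$ components.

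Subdivide these arcs finely and join consecutive subdivision points by $d_n$-geodesics. By Proposition \ref{int}, the upper limit of their total $\cG_n$-measure is at most $\cG(K\setminus H)$. If the subdivision is fine enough, they stay within $\delta$ of $K$ for large $n$.

Add these geodesics and $Q$ to $H_n$. Join each point of $Q$, and each endpoint of an arc, that lies in $H$ to a nearest point of $H_n$ by a $d_n$-geodesic. Join in the same way any two components of $H_n$ whose distance is at most twice the Hausdorff distance between $H_n$ and $H$. The number of these last geodesics is bounded, and their costs and diameters tend to zero. They link all the components of $H_n$ that lie near one component of $H$. So the resulting set has at most $m$ components, and it is within $2\delta$ of $K$ for large $n$. A diagonal argument in $\delta$ concludes the proof.
\end{proof}

\section{Quasistatic evolution}\label{s7}

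We can now pass to the limit in the evolutions. By (M5), every set of finite $\cG$-measure has zero area.

\begin{proof}[Proof of Theorem \ref{A}]
By (b), $u_n(t)$ minimizes $\cE$ in $\cA(w(t),K_n(t))$, so $\|\nabla u_n(t)\|_{L^2}\le\|\nabla w(t)\|_{L^2}$. By (c), the quantities $\cG_n(K_n(t)\setminus K_0)$ are uniformly bounded. Helly's theorem for increasing families of compact sets \cite[Theorem 6.3]{DMT} gives a subsequence and an increasing family $K(t)\in\cK_m$ such that $K_n(t)\to K(t)$ for all $t$. This proves (a).

By Lemma \ref{lsc},
\begin{equation}\label{liminf}
\cG(K(t)\setminus K_0)\le\liminf_{n\to\infty}\cG_n(K_n(t)\setminus K_0)<\infty .
\end{equation}
Hence $K(t)$ has zero area. Let $u(t)$ minimize $\cE$ in $\cA(w(t),K(t))$. By Theorem \ref{min}, $\nabla u_n(t)\to\nabla u(t)$ strongly in $L^2$.

To prove (b), let $K(t)\subset\hat K\in\cK_m$. We may assume that $\cG(\hat K\setminus K_0)<\infty$, so that $\hat K$ has zero area. Let $\hat K_n\supset K_n(t)$ be given by Lemma \ref{ext}. Let $\hat u_n$ and $\hat u$ minimize $\cE$ in $\cA(w(t),\hat K_n)$ and $\cA(w(t),\hat K)$. The stability of $(u_n(t),K_n(t))$ gives
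\[
\cE(u_n(t),K_n(t))\le\cE(\hat u_n,\hat K_n)+\cG_n(\hat K_n\setminus K_n(t)).
\]
By Theorem \ref{min} and Lemma \ref{ext}, in the limit we get $\cE(u(t),K(t))\le\cE(\hat u,\hat K)+\cG(\hat K\setminus K(t))$. This is (b).

Let $\mathsf E(t):=\cE^{\rm tot}(u(t),K(t))$. By \eqref{liminf} and dominated convergence, the energy balance for $\cG_n$ gives
\[
\mathsf E(t)\le\int_0^t\langle\nabla u(s),\nabla\dot w(s)\rangle\,ds .
\]
For the opposite inequality, let $s<s'$ and test (b) at time $s$ with $(u(s')-w(s')+w(s),K(s'))$. We obtain
\[
\mathsf E(s')-\mathsf E(s)\ge\langle\nabla u(s'),\nabla w(s')-\nabla w(s)\rangle-\tfrac12\|\nabla w(s')-\nabla w(s)\|_{L^2}^2 .
\]
Sum over a partition of $[0,t]$ and let its mesh tend to zero. The sum of the quadratic terms tends to zero, because $w$ is absolutely continuous. The increasing map $K(\cdot)$ is continuous outside a countable set, and by Theorem \ref{min} so is the bounded map $\nabla u(\cdot)$. Thus the sum of the linear terms converges to the integral, and (c) follows.

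Comparing the two energy balances, we get $\cG_n(K_n(t)\setminus K_0)\to\cG(K(t)\setminus K_0)$. Together with Lemma \ref{lsc}, applied to the open sets $U\setminus K_0$, this gives the weak convergence of the measures.
\end{proof}

\section{The case of linearized elasticity}\label{s8}

Let $\mathbb C(x)$ be a measurable, symmetric, bounded, and uniformly positive definite elasticity tensor on $\Omega$. Let $w\in AC([0,T];W^{1,2}(\Omega;\R^2))$, with $w(0)=0$, and let $Eu$ denote the symmetric part of $\nabla u$. Now $\cA(g,K)$ consists of the fields $u\in L^2_{\rm loc}(\Omega\setminus K;\R^2)$ with $Eu\in L^2$ and with trace $g$ on $\partial_D\Omega\setminus K$. The bulk energy is
\[
\cE(u,K):=\frac12\int_{\Omega\setminus K}\mathbb CEu{:}Eu\,dx .
\]
Quasistatic evolutions are defined as in Definition \ref{evol}, with $\langle\mathbb CEu,E\dot w\rangle$ as the integrand in (c).

\begin{theorem}\label{D}
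Let $\Omega$ and $K_0$ be as in Section \ref{s2}, and let $0<\xi<\xi_0$. Then Theorem \ref{A} holds in planar linearized elasticity, with $Eu_n(t)\to Eu(t)$ strongly in $L^2$. The measures $\cG\llcorner(K(t)\setminus K_0)$ satisfy the conclusion of Theorem \ref{B}. Outside the same exceptional set of $\xi$ they satisfy the conclusion of Theorem \ref{C}, with the same $\alpha(\xi)$.
\end{theorem}

\begin{proof}
Section \ref{s7} uses only two facts about the bulk energy: it is a coercive quadratic form in the strain, and Theorem \ref{min} holds. The analogue of Theorem \ref{min}, with $E$ in place of $\nabla$, is \cite[Theorem 6.5]{DMM}, which rests on \cite{Ch}. So the same proof applies. The limit measures are crack measures, and Theorems \ref{B} and \ref{C} hold for all crack measures simultaneously.
\end{proof}

\section{Appendix}

Here we prove the result on adapted sequences used in Section \ref{s5}.

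\begin{proposition}\label{mart}
Let $\Sigma_k$ be adapted to a filtration $\cF_k$. Assume that, for a constant $B$, almost surely $\sum_{k\le N}(\Sigma_{k+1}-\Sigma_k)^2\le BN$ for large $N$. Assume also that for every $\delta>0$ there are $c_*>0$ and infinitely many $M$ such that, almost surely, the set of $k$ with
\[
\PP(\Sigma_{k+M}-\Sigma_k\ge-\delta M\,|\,\cF_k)<c_*
\]
has upper density at most $\delta$. Then $\liminf_N\Sigma_N/N\ge0$ almost surely.
\end{proposition}

\begin{proof}
Fix $\delta$, and choose such integers $M_1,\dots,M_J$ with $M_{j+1}\ge2M_j$. Extend $\Sigma_k$ as a constant before its first index. Define the backward slopes and their increments by
\[
\beta^j_k:=(\Sigma_k-\Sigma_{k-M_j})/M_j,\qquad\Delta^j_k:=\beta^j_{k+M_j}-\beta^j_k .
\]
The sequence $\Delta^j$ is a convolution of the increments of $\Sigma$. The modulus of its Fourier multiplier is
\[
\frac{|1-e^{iM_j\vartheta}|^2}{M_j|1-e^{i\vartheta}|}\le C\min\Big\{M_j|\vartheta|,\frac1{M_j|\vartheta|}\Big\},\qquad|\vartheta|\le\pi .
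\]
The sum over $j$ of the squares of these bounds is at most $C$. Applying Plancherel's theorem to the increments up to time $2N$, we get $\sum_j\sum_{k\le N}|\Delta^j_k|^2\le CBN$ for large $N$.

Let $n_j$ be the number of $k\le N$ with $\beta_k^j<-2\delta$. This condition is $\cF_k$-measurable. For all but $2\delta N$ of these $k$, the event $\{\Delta^j_k>\delta\}\in\cF_{k+M_j}$ has conditional probability at least $c_*$. The strong law for bounded martingale differences, applied to each residue class modulo $M_j$, gives
\[
c_*(n_j-2\delta N)\le\delta^{-2}\sum_{k\le N}|\Delta^j_k|^2+o(N).
\]
If $J$ is large enough, then for every large $N$ some $j\le J$ satisfies $n_j\le3\delta N$. For this $j$, since $\sum_{k\le N}|\beta^j_k|^2\le BN$,
\[
\Sigma_N+O(\sqrt N)=\sum_{k\le N}\beta^j_k\ge-2\delta N-\sqrt{3\delta B}\,N .
\]
As $\delta$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
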